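# Loop inequalities that sharpen the Euler-Lagrange and Hamiltonian conditions in variational analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially convexified Euler-Lagrange inclusion, its Hamiltonian equivalent and the Weierstrass condition are the standard first-order tests in nonsmooth problems of Bolza. They leave some first-order information unused. At any calm local minimizer, for lower semicontinuous data with no convexity and only measurable time dependence, the adjoint arc can be chosen to satisfy additional inequalities indexed by closed curves. Under convexity in the velocity, epi-continuity and Lipschitz continuity of the Hamiltonian, these amount to the solvability of a tangent Hamilton-Jacobi inequality. For Lipschitz, coercive data with a directional differentiability property, a version of the inequalities is necessary and sufficient for first-order minimality in the uniform norm. In that version the adjoint arc may depend on the test. The dependence cannot be avoided in general, but it disappears when the Weierstrass condition determines the adjoint arc.

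**Key words.** Euler-Lagrange inclusion, Hamiltonian inclusion, nonsmooth analysis, singular arcs, closed measures, optimality.

**AMS subject classifications.** 49K05, 49K21, 49J52

## 1. Introduction.

The generalized problem of Bolza asks for the minimum of
$$J(x)=l\big(x(0),x(1)\big)+\int_0^1L\big(t,x(t),\dot x(t)\big)\,dt$$
over all arcs, that is, absolutely continuous functions $x:[0,1]\to\mathbb R^n$. We take $l$ to be lower semicontinuous and $L$ to be a normal integrand. Both have values in $(-\infty,\infty]$, so constraints and differential inclusions are covered. Integrals follow the convention $\infty-\infty=\infty$. We put $\|x\|=|x(0)|+\int|\dot x|$, and $\partial$ denotes the set of limiting subgradients.

Fix an arc $\bar x$ with $J(\bar x)$ finite, and introduce the excess function
$$\mathcal E(t,q;y,\xi)=L\big(t,\bar x(t)+y,\dot{\bar x}(t)+\xi\big)-L\big(t,\bar x(t),\dot{\bar x}(t)\big)-\langle q,\xi\rangle .$$
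The accepted necessary conditions for the optimality of $\bar x$ call for an arc $p$ such that
$$\big(p(0),-p(1)\big)\in\partial l\big(\bar x(0),\bar x(1)\big),\tag{1.1}$$
$$\dot p(t)\in\operatorname{con}\big\{w\mid (w,p(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))\big\}\quad\text{a.e.},\tag{1.2}$$
$$p(t)\in P(t):=\{q\mid \mathcal E(t,q;0,\xi)\ge0\text{ for all }\xi\}\quad\text{a.e.}\tag{1.3}$$
These transversality, Euler-Lagrange and Weierstrass conditions grew out of the work of Clarke [1]. They reached their present form and scope through Loewen and Rockafellar [2], Mordukhovich [3], Ioffe and Rockafellar [4], Ioffe [5], Vinter and Zheng [6], and Clarke [7].

Suppose $L$ is convex in $v$, and let $H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}$. Under epi-continuity and a Lipschitz-like assumption, Rockafellar [8] proved (1.2) equivalent to
$$\dot p(t)\in\operatorname{con}\big\{w\mid(-w,\dot{\bar x}(t))\in\partial H(t,\bar x(t),p(t))\big\}\quad\text{a.e.}\tag{1.4}$$
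His argument identifies the two convex hulls at every velocity in $\partial_pH(t,\bar x(t),p(t))$. The optimality conditions consult only one of these velocities. Our starting point is the question of what the others have to say, and whether the first-order theory is complete once they are included.

To make the question precise, call $\bar x$ *stationary* if
$$J(x)\ge J(\bar x)+o(\|x-\bar x\|_\infty).$$
Every strong local minimizer is stationary. Conditions (1.1)–(1.4) fall short of stationarity, and the convex hulls are not the only reason. Take $n=2$, $l=0$, $\bar x=0$ and
$$L(x,v)=a|x|-x\wedge\pi(v)+(|v|^2-1)^+,\tag{1.5}$$
where $x\wedge v=x_1v_2-x_2v_1$ and $\pi$ is the projection on the unit disc. This Lagrangian is convex in $v$ for small $x$. For every $a>0$ it has a local minimum at $(0,0)$, and $p=0$ satisfies (1.1)–(1.4), with no convex hull needed in (1.2). Yet an arc running at unit speed counterclockwise around the circle $|x|=r$ has cost $(a-1)r$. Thus $\bar x$ is not stationary if $a<1$. It is optimal if $a\ge1$, since then $L\ge0$.

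A *loop* will mean a Lipschitz function $y:[0,T]\to\mathbb R^n$ with $y(0)=y(T)$, and "avg" will denote the average over $[0,T]$. A loop is a *polygon* if $\dot y$ is piecewise constant. It is *neutral at $t$* if
$$\operatorname{avg}L\big(t,\bar x(t),\dot{\bar x}(t)+\dot y\big)=L\big(t,\bar x(t),\dot{\bar x}(t)\big).$$
Constant loops are neutral. Define
$$D(t)=\big(P(t)-P(t)\big)^\perp,\qquad \sigma(t,q;y,\xi)=\sup\big\{\langle w,y\rangle\mid(w,q)\in\partial L(t,\bar x(t),\dot{\bar x}(t)+\xi)\big\}.$$
The subspace $D(t)$ contains every neutral loop through the origin. It is all of $\mathbb R^n$ if $L(t,\bar x(t),\cdot)$ is differentiable at $\dot{\bar x}(t)$.

We call $\bar x$ a *calm local minimizer* if there are $r_0>0$, $N$ and an integrable $k$ such that
$$l(\zeta)+\int_0^1L(t,z,\dot x)\,dt+N\big|\zeta-(x(0),x(1))\big|+\int_0^1k\,|z-x|\,dt\ \ge\ J(\bar x)\tag{1.6}$$
whenever $\|x-\bar x\|\le r_0$, $|\zeta-(\bar x(0),\bar x(1))|\le r_0$, and $z$ is measurable with $|z-\bar x|\le r_0$.

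A local minimizer for $\|\cdot\|$ is calm if $l$ is Lipschitz and $L$ is $k(t)$-Lipschitz in $x$. By Filippov's theorem [9, Ch. 2], it is also calm if $\operatorname{epi}L(t,x,\cdot)$ is $k(t)$-Lipschitz in $x$ and $l$ is a Lipschitz function plus a function of $x(0)$ alone. This includes Lipschitz differential inclusions with a free terminal point.

**Theorem 1.1.** *Let $\bar x$ be a calm local minimizer. Then there is an arc $p$ satisfying (1.1), (1.2) and (1.3) such that, for almost every $t$,*
$$\langle\dot p(t),\operatorname{avg}y\rangle\le\operatorname{avg}\sigma(t,p(t);y,\dot y)\quad\text{for every loop $y$ in $D(t)$ that is neutral at $t$.}\tag{1.7}$$

In (1.5) one has $\sigma=a|y|-y\wedge\xi$ for $|\xi|\le1$, so (1.7) holds exactly when $a\ge1$.

The new condition also has a Hamiltonian form and a Hamilton-Jacobi form.

**Theorem 1.2.** *Fix $t$ such that $p(t)\in P(t)$ and $\dot p(t)$ exists. Suppose that, for $x$ near $\bar x(t)$, the function $L(t,x,\cdot)$ is proper and convex and depends epi-continuously on $x$. Suppose that $H(t,\cdot,\cdot)$ is Lipschitz around $(\bar x(t),p(t))$, and write $\partial H$, $\partial_pH$ for its subgradient sets there. Let $\Phi$ be the smallest face of $\partial_pH$ containing $\dot{\bar x}(t)$, let $E=\operatorname{span}(\Phi-\dot{\bar x}(t))$, and put*
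$$h(y,\eta)=\sup_{v\in\Phi}\ \min_{w:\,(w,v)\in\partial H}\big\{\langle w+\dot p(t),y\rangle+\langle v-\dot{\bar x}(t),\eta\rangle\big\}.$$
*Then (1.7) is equivalent to each of the following.*

(a) *Every loop $y$ in $D(t)$ with $\dot{\bar x}(t)+\dot y\in\partial_pH$ a.e. satisfies*
$$\operatorname{avg}\ \min\big\{\langle w+\dot p(t),y\rangle\mid(w,\dot{\bar x}(t)+\dot y)\in\partial H\big\}\le0.$$

(b) *On each translate of $E$ in $D(t)$ there is a locally Lipschitz function $\varphi$ with $h(y,\nabla\varphi(y))\le0$ wherever the gradient exists.*

Our last theorem shows that, for directionally differentiable data, loops supply all that was missing. Let $Z(t)$ be the set of velocities of sides of polygons neutral at $t$. For $q\in P(t)$ and $\xi\in Z(t)$ put
$$d(t,q;y,\xi)=\inf_{u\in\mathbb R^n}\limsup_{r\searrow0}\ r^{-1}\mathcal E(t,q;ry,\xi+ru).$$
The assumptions are these.

(A1) The function $l$ is $N$-Lipschitz around $(\bar x(0),\bar x(1))$ and has one-sided directional derivatives $dl(\zeta)$ there.

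(A2) There are $r_0>0$ and integrable functions $k$ and $k_R$ ($R>0$) with the following properties. For $|x-\bar x(t)|\le r_0$, $L$ is finite, $k(t)$-Lipschitz in $x$ for every $v$, and $k_R(t)$-Lipschitz in $v$ for $|v-\dot{\bar x}(t)|\le R$. Also $L(t,\bar x(t),v)\ge\Theta(|v|)-k(t)$, where $\Theta\ge0$ is superlinear.

(A3) For almost every $t$ and all $q\in P(t)$, $\xi\in Z(t)$, $y\in\mathbb R^n$,
$$\liminf\ r^{-1}\mathcal E(t,q';ry,\xi')\ge d(t,q;y,\xi)\quad\text{as } r\searrow0,\ \ \xi'\to\xi,\ \ P(t)\ni q'\to q.$$

Assumption (A3) says that a lower and an upper derivative agree. It holds if $L$ is directionally differentiable in $x$, locally uniformly in $v$. It also holds for penalized control systems with uniformly directionally differentiable dynamics (Proposition 2.4). Under these assumptions $d\le\sigma$.

A *test family* is a measurable choice of polygons $y_t$, neutral at $t$, with $T=1$ and a fixed number of sides. We require the polygons, their velocities $\xi$ and the numbers $\mathcal E(t,0;0,\xi)$ to be uniformly bounded.

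**Theorem 1.3.** *Assume* (A1)–(A3). *Then $\bar x$ is stationary if and only if, for every $\zeta\in\mathbb R^{2n}$ and every test family, there is an arc $p$ satisfying (1.3), $|p(1)|\le N$, $|\dot p|\le k$, and*
$$\big\langle(p(0),-p(1)),\zeta\big\rangle\le dl(\zeta),\qquad \langle\dot p(t),\operatorname{avg}y_t\rangle\le\operatorname{avg}d(t,p(t);y_t,\dot y_t)\quad\text{a.e.}\tag{1.8}$$
*Suppose in addition that $P(t)$ has at most one element for almost every $t$. Then $\bar x$ is stationary if and only if a single arc $p$ satisfies (1.3), the first inequality for all $\zeta$, and, at almost every $t$, the second inequality for all neutral loops.*

An example at the end of the paper shows that the restriction to $D(t)$ in Theorem 1.1 is needed, as is the dependence of $p$ on the test in Theorem 1.3. We do not treat abnormal multipliers. When $L$ is strictly convex in $v$, neutral loops are constant and (1.7) follows from (1.2). The new information concerns singular arcs and nonconvex integrands.

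The closest earlier results come from the theory of singular controls. If $L$ is smooth in $x$ and convex in $v$, then $\nabla_xL$ is affine on $\Phi$, and (1.7) forces its linear part to be symmetric on $E$. This is Goh's condition [10]. Inequalities over cycles with constrained velocities occur in Dmitruk's quadratic-order conditions for smooth problems [11]. Avakov and Magaril-Il'yaev [12] obtain first-order information beyond the maximum principle for smooth nonconvex problems. Angrisani and Rampazzo [13] have proposed conditions with set-valued Lie brackets for Lipschitz control-affine systems. None of these results is used here.

Our proofs do borrow the decoupling of a problem by penalties, as in [4], [7], and the Mañé potential and closed measures of weak KAM theory [14], [15]. The main difficulty is that the neutral velocities are only measurable in $t$. A loop of size $r$ gains an amount of order $r^2$, while the error in closing it is a priori only $o(r)$. Section 4 overcomes this.

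## 2. Framework and reductions.

By translation we assume from now on that $\bar x=0$, $l(0,0)=0$ and $L(t,0,0)=0$. For $q\in P(t)$ let
$$V(t,q)=\{\xi\mid L(t,0,\xi)=\langle q,\xi\rangle\}.$$
A loop is neutral at $t$ exactly when $\dot y\in V(t,q)$ a.e. In particular $Z(t)\subset V(t,q)$ for all $q\in P(t)$, so $Z(t)\subset D(t)$.

Replacing $y(s)$ by $y(Ts)/T$ does not affect the loop inequalities, so we can take $T=1$ when convenient. A polygon is then described by its mean $e$ and by the velocities $\xi_i$ and durations $\lambda_i>0$ of its sides, where $\sum\lambda_i=1$ and $\sum\lambda_i\xi_i=0$.

We use the subgradient sum rule and the measurability and selection theorems of [16, Chs. 10, 14] without further comment. In particular $P(t)$, $D(t)$ and the graph of $\partial L(t,\cdot,\cdot)$ depend measurably on $t$ when $L(t,\cdot,\cdot)$ is locally Lipschitz.

A *relaxed arc* is given by an initial point, finitely many bounded measurable velocities $u_j(t)$, and measurable weights $\omega_j(t)\ge0$ with sum 1. Its derivative is $\sum\omega_ju_j$, and an integrand $F(t,x,\dot x)$ is read as $\sum\omega_jF(t,x,u_j)$. Rapid switching among the $u_j$ approximates it uniformly by ordinary arcs, with convergence of the integrals considered below [9, Ch. 2]. Our inequalities for ordinary arcs therefore extend to relaxed ones.

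By the *Lipschitz case* we mean that, for some $N\ge1$ and $r_0>0$, the function $l$ is finite and $N$-Lipschitz, $L$ is finite and $N$-Lipschitz in each of $x$ and $v$, and $J(x)\ge0$ for $\|x\|\le r_0$.

**Proposition 2.1.** *If Theorem 1.1 holds in the Lipschitz case, it holds in general.*

*Proof.* We may take $k\ge1$ in (1.6). Let $\hat k=k/\int k$, use $\int_0^t\hat k$ as the new time, and replace $L$ by $L(t,x,\hat kv)/\hat k$. This preserves $J$, $\|\cdot\|$, $P$ and $D$. It divides $\dot p$, the neutral loops and the first components of subgradients by $\hat k(t)$. The assertions are thus unchanged, and we may assume $k\equiv N\ge1$.

Taking $x=z=0$ in (1.6) gives $l(\zeta)\ge-N|\zeta|$ for $|\zeta|\le r_0$. We also have, for almost every $t$,
$$L(t,z,u)\ge-2N(|z|+|u|)\quad\text{for }|z|\le r_0,\ u\in\mathbb R^n.$$
Otherwise we could select a bounded violating pair $(z(t),u(t))$ on a set of small positive measure, extend it by 0, and contradict (1.6) with $x(t)=\int_0^tu$ and $\zeta=0$.

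For $M\ge4N$ define
$$L_M(t,x,v)=\min_{|z|\le r_0,\ u}\{L(t,z,u)+M|z-x|+M|u-v|\},\qquad l_M(\zeta')=\min_{|\zeta|\le r_0}\{l(\zeta)+M|\zeta-\zeta'|\}.$$
These functions are $M$-Lipschitz in each argument and vanish at the origin. Comparison with the origin shows that minimizers satisfy $|z|+|u|\le4(|x|+|v|)$ and $|\zeta|\le4|\zeta'|$.

Given a small arc $x$, select minimizers $z,u,\zeta$ along it and put $x'=x(0)+\int_0^tu$. Then $\|x'\|\le9\|x\|$ and $\|x'-x\|_\infty\le\int|u-\dot x|$. Applying (1.6) to $(x',z,\zeta)$ shows that $x$ has nonnegative cost for $(l_M,L_M)$. These data are therefore in the Lipschitz case.

Suppose $L_M(t,0,\xi)=L(t,0,\xi)$. Then $L(t,z,u)\ge L(t,0,\xi)-M(|z|+|u-\xi|)$. Hence minimizers for $L_{2M}(t,x,v)$ tend to $(0,\xi)$ as $(x,v)\to(0,\xi)$, and their $L$-values tend to $L(t,0,\xi)$. A proximal subgradient of $L_{2M}$ at $(x,v)$ is a proximal subgradient of $L$ at such a minimizer. Consequently
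$$\partial L_{2M}(t,0,\xi)\subset\partial L(t,0,\xi).\tag{2.1}$$
This applies to $\xi=0$. Similarly $\partial l_{2M}(0)\subset\partial l(0)$.

Let $p$ be furnished by the theorem for $(l_{2M},L_{2M})$. It satisfies (1.1) and (1.2). Since $L_{2M}(t,0,\cdot)\le L(t,0,\cdot)$, the Weierstrass set of $L_{2M}$ is contained in $P(t)$. So (1.3) holds, and $D(t)$ lies in the corresponding subspace for $L_{2M}$.

Finally, let $y$ be neutral for $L$. The Weierstrass condition for $L_M$, which also holds by the theorem, gives $\operatorname{avg}L_M(t,0,\dot y)\ge0=\operatorname{avg}L(t,0,\dot y)$. Thus $L_M$, $L_{2M}$ and $L$ agree at $(t,0,\dot y(s))$ for almost every $s$. The loop is neutral for $L_{2M}$, and (2.1) transfers (1.7) to $L$. □

The next estimate converts subgradients into variations of the velocity.

**Proposition 2.2.** *Let $F(y,v)$ be locally Lipschitz, and $N$-Lipschitz in $y$, for $y$ near 0 and all $v$. Suppose $F(0,\cdot)\ge0=F(0,\xi)$. Then $S=\{w\mid(w,0)\in\partial F(0,\xi)\}$ is nonempty and compact. For each $\alpha>0$ there is $M$ such that*
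$$\min_{|v-\xi|\le M|y|}F(y,v)\le\max_{w\in S}\langle w,y\rangle+\alpha|y|\quad\text{when }|y|\le1/M.$$

*Proof.* For small $\eta>0$ put $\psi(y)=\min_v\{F(y,v)+\eta|v-\xi|\}$. This function is $N$-Lipschitz, $\psi(0)=0$, and minimizers satisfy $\eta|v-\xi|\le2N|y|$.

If $\nabla\psi(y)$ exists and $v$ is a minimizer, the sum rule gives $(\nabla\psi(y),q)\in\partial F(y,v)$ with $|q|\le\eta$. For $|y|\le\eta^2$ we have $|v-\xi|\le2N\eta$. The graph of $\partial F$ is closed, so $S$ is nonempty and, for $\eta$ small enough, all these gradients lie within $\alpha$ of $S$. Hence $\psi(y)\le\max_S\langle w,y\rangle+\alpha|y|$ for $|y|\le\eta^2$. Take $M=\max\{2N/\eta,\eta^{-2}\}$. □

Under (A2), for $\xi\in Z(t)$,
$$d(t,q;y,\xi)=\inf_{u\in\mathbb Q^n}\{L^+(t,\xi;y,u)-\langle q,u\rangle\},\qquad L^+(t,\xi;y,u):=\limsup_{r\searrow0}\frac{L(t,ry,\xi+ru)-L(t,0,\xi)}r.\tag{2.2}$$
Thus $d$ is jointly measurable, and it is concave and upper semicontinuous in $q\in P(t)$. In $y$ it is positively homogeneous and $k(t)$-Lipschitz, with $|d|\le k(t)|y|$. If (A3) holds, a diagonal argument shows that $d$ is also lower semicontinuous in $q$, and Proposition 2.2 gives $d\le\sigma$.

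**Proposition 2.3.** *Let the arc $p$ satisfy (1.3). Put $c(t,y,\xi)=\sigma(t,p(t);y,\xi)-\langle\dot p(t),y\rangle$ in the Lipschitz case, or use $d$ in place of $\sigma$ under* (A2). *Suppose it is false that, for almost every $t$, all neutral loops in $D(t)$ have $\operatorname{avg}c\ge0$. Then there are a test family, a set $K$ of positive measure and $\gamma>0$ such that $y_t$ lies in $D(t)$ and $\operatorname{avg}c(t,y_t,\dot y_t)\le-\gamma$ for $t\in K$.*

*Proof.* Given a violating loop, divide its domain into short intervals with left endpoints $s_j$. On each interval, the mean of $(\dot y(s),c(t,y(s_j),\dot y(s)))$ is a convex combination of finitely many of its values, which can be taken with $\dot y(s)\in V(t,p(t))\cap D(t)$. Use these velocities, in these proportions, on that interval. The result is a neutral polygon in $D(t)$, uniformly close to $y$. It still violates the inequality, because $c$ is Lipschitz in $y$ uniformly in $\xi$.

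The function $\sigma$ is jointly measurable. Indeed, it is the decreasing limit as $j\to\infty$ of the Carathéodory functions
$$\sup\big\{\langle w,y\rangle-j(|x|+|v-\xi|+|q'-q|)\ \big|\ (w,q')\in\partial L(t,x,v)\big\}.$$
So, for each number of sides, the violating polygons form a measurable set of parameters $(t,e,\lambda_i,\xi_i)$. For some number of sides its projection has positive measure. Take a measurable selection, shrink its domain to obtain the bounds, and use the zero loop elsewhere. □

**Proposition 2.4.** *Under* (A2), *assumption* (A3) *holds if, for almost every $t$, one of the following is true, with $t$ suppressed.*

(a) *For each $y$, the quotient $[L(ry,v)-L(0,v)]/r$ converges as $r\searrow0$, locally uniformly in $v$.*

(b) *$L(x,v)=g_0(v)+\min_{a\in U}\{f_0(x,a)+g(v-f(x,a))\}$, where $U$ is compact, $g_0$ is $C^1$ and $g$ is Lipschitz. The functions $f_0,f$ are continuous, and their difference quotients at $x=0$ in each direction $y$ converge to limits $df_0(y,a)$, $df(y,a)$, uniformly in $a$.*

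*Proof.* In (a), the choice $u=0$ bounds $d$ above by the limit in question. The inequality $\mathcal E(q';0,\xi')\ge0$ bounds the lower limit in (A3) below by the same quantity.

In (b), let $b$ be the minimum of $df_0(y,a)+\langle\nabla g_0(\xi)-q,df(y,a)\rangle$ over those $a$ that attain $L(0,\xi)$. The choice $u=df(y,a)$ gives $d\le b$. Conversely, let $a$ attain $L(ry,\xi')$ and put $v=\xi'-f(ry,a)+f(0,a)$. Since $L(0,v)\ge\langle q',v\rangle$,
$$\mathcal E(q';ry,\xi')\ge f_0(ry,a)-f_0(0,a)+g_0(\xi')-g_0(v)-\langle q',\xi'-v\rangle.$$
Cluster points of these $a$ attain $L(0,\xi)$. So the lower limit in (A3) is at least $b$. □

## 3. Closed measures and dualization.

A probability measure $\mu$ on pairs $(y,\xi)$ is *closed* if $\int\langle\nabla\psi(y),\xi\rangle\,d\mu=0$ for all $C^1$ functions $\psi$. Averaging along a loop gives an example.

Let $V\ni0$ be compact, and let $Z$ consist of the points of $V$ in the smallest face of $\operatorname{con}V$ containing 0. Then $0\in\operatorname{ri}\operatorname{con}Z$, and $Z$ is the set of velocities of sides of polygons with velocities in $V$. Any probability measure on $V$ with mean 0 is carried by $Z$. This follows from [17, Thm. 18.1], because the mean lies in the relative interior of the convex hull of the support. In particular, a closed measure on $\mathbb R^n\times V$ is carried by $\mathbb R^n\times Z$.

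**Proposition 3.1.** *Let $Z$ be as above, and let $X$ be a translate of $\operatorname{span}Z$. Let $c$ be a locally bounded Borel function on $X\times Z$, Lipschitz in $y$ uniformly in $\xi$. The following are equivalent.*

(a) *$\operatorname{avg}c(y,\dot y)\ge0$ for every polygon in $X$ with velocities in $Z$.*

(b) *Some locally Lipschitz $\varphi$ on $X$ satisfies $\langle\nabla\varphi(y),\xi\rangle\le c(y,\xi)$ for all $\xi\in Z$, wherever the gradient exists.*

(c) *$\int c\,d\mu\ge0$ for every compactly supported closed measure $\mu$ on $X\times Z$.*

*Moreover, for any such $\mu$ and any finite list of such functions, the vector of their integrals is a limit of vectors of averages along polygons.*

*Proof.* Since $0\in\operatorname{ri}\operatorname{con}Z$, any $y'\in X$ can be reached from any $y\in X$ in time at most $C|y'-y|$, using piecewise constant velocities in $Z$. Fix a base point, and let $\varphi(y)$ be the infimum of $\int c$ over all such paths, of any duration, from the base point to $y$.

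Under (a), $\varphi$ is finite, as one sees by appending a fixed return path. The difference $\varphi(y')-\varphi(y)$ is at most the cost of any path from $y$ to $y'$. This gives (b).

Under (b), mollification at scale $\eta$ yields smooth functions with $\langle\nabla\varphi_\eta,\xi\rangle\le c+C\eta$ everywhere. Integration gives (c). Clearly (c) implies (a).

The set of vectors of averages has convex closure, since two polygons can be repeated many times each and joined by fixed paths. If the vector of integrals lay outside this closure, separation would produce a function satisfying (a) but not (c). □

*Proof of Theorem 1.2.* Here $V(t,p(t))=\partial_pH$ is compact and convex, and $Z(t)=\Phi$. Under our hypotheses, Rockafellar [8, Prop. 2.6, Thm. 3.3] proves that for each $\xi\in\partial_pH$ the sets
$$\{w\mid(w,p(t))\in\partial L(t,0,\xi)\}\quad\text{and}\quad\{-w\mid(w,\xi)\in\partial H\}$$
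are nonempty and compact and have the same convex hull. Hence
$$\sigma(t,p(t);y,\xi)-\langle\dot p(t),y\rangle=-\min\{\langle w+\dot p(t),y\rangle\mid(w,\xi)\in\partial H\}.$$
This shows that (1.7) is equivalent to (a). Since $\partial H$ is compact, the displayed function is upper semicontinuous and uniformly Lipschitz in $y$. Every neutral loop has velocities in $Z(t)$ and so stays in a translate of $E$. Proposition 3.1 now gives the equivalence with (b). □

## 4. Insertion of loops.

We first show that small loops of mean zero can be inserted on an arbitrary measurable set and closed exactly.

**Lemma 4.1.** *For $t\in[t_0,t_1]$ let $\hat y_t$ be a polygon of mean zero with $T=1$ and $m$ sides, whose data $\lambda_i(t),\xi_i(t)$ are measurable with $\xi_i$ bounded. Let $\rho$ be measurable, with values in a compact subset of $(0,\infty)$. Let $r<1$ tend to 0 along a sequence, and let $A_r\subset[t_0,t_1]$ be measurable.*

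*Then there are measurable weights $\omega_i^r\ge0$, vanishing off $A_r$, with $\sum_i\omega_i^r\le1-\sqrt r$, such that $f^r(t)=r^{-1}\int_{t_0}^t\sum_i\omega_i^r\xi_i$ satisfies*
$$f^r(t_1)=0,\qquad |f^r|\le m(1+\sup|\xi_i|)\sup\rho,$$
*and*
$$\int\sum_i\omega_i^r\,g_i(t,f^r/\rho)\,dt-\int_{A_r}\sum_i\int_{\text{side }i}g_i(t,\hat y_t(s))\,ds\,dt\ \to\ 0\tag{4.1}$$
*for all Carathéodory functions $g_i$ that are integrably bounded on bounded sets.*

*Proof.* Fix $\beta\in(0,\frac12)$. Choose a compact $K$, omitting measure at most $\beta$, on which $\lambda_i,\xi_i,\rho$ are continuous. Let $\lambda_0>0$ be a lower bound for the $\lambda_i$ on $K$.

Choose an integer $B_1$ and a function $\eta:[0,B_1]\to[0,1]$ that vanishes at both ends, has Lipschitz constant at most $\beta\lambda_0/2$, and equals 1 on all but at most $\beta B_1$ of the unit intervals. Choose an integer $B_2\ge n/\beta$ and put $B=B_1B_2$.

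Split $[t_0,t_1]$ into finitely many intervals $I$ such that on $K\cap I$ the data differ by at most $\beta\lambda_0/(2B)$ from their values $\lambda_i^*,\xi_i^*,\rho^*$ at one point of $K\cap I$. We work on one such interval.

Let $U_i$ be the 1-periodic function of mean zero whose derivative is $1-\lambda_i^*$ during side $i$ of the starred polygon $\hat y^*$, and $-\lambda_i^*$ otherwise. Then
$$|U_i|\le1,\qquad\sum U_i=0,\qquad\sum U_i\xi_i^*=\hat y^*.$$
On $A'=A_r\cap K\cap I$ use the clock $s=\operatorname{meas}(A'\cap[t_0,t])/(r\rho^*)$. Up to null sets, it identifies $A'$ with an interval. Cut that interval into blocks of length $B$ and a shorter remainder, and cut each block into $B_2$ pieces of length $B_1$.

On a piece, with $s$ measured from its beginning, consider $W^\tau(s)=\eta(s)U(s+\tau)$ for $\tau\in[0,1]$. The average of $W^\tau$ over $\tau$ vanishes identically. Therefore 0 lies in the convex hull of the vectors $\int\sum_i\dot W_i^\tau\xi_i\,ds$, where the $\xi_i$ are the true time-dependent velocities.

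We now use the Shapley-Folkman lemma [18, App. I]: a point in a sum of convex hulls of subsets of $\mathbb R^n$ can be represented with all but at most $n$ summands in the subsets themselves. It yields a function $W$ on each block with
$$\int_{\text{block}}\sum_i\dot W_i\xi_i\,ds=0.\tag{4.2}$$
On all but at most $n$ pieces, $W$ is one of the $W^\tau$. On the others it is a convex combination of them. Put $W=0$ on the remainder, and define
$$\omega_i=(1-\beta)\lambda_i+(1-2\beta)\dot W_i\ \text{ on }A',\qquad \omega_i=0\ \text{ on }I\setminus A'.$$
The weights are nonnegative, because $\dot W_i\ge-\lambda_i^*-\beta\lambda_0/2$ and $\lambda_i\ge\lambda_i^*-\beta\lambda_0/2$. On $A'$ their sum is $1-\beta$.

By (4.2) and $\sum\lambda_i\xi_i=0$, the function $f^r$ vanishes at the ends of the blocks and on the remainder. Within a block, $|\dot W_i|\le2$ gives
$$\Big|f^r/\rho^*-(1-2\beta)\sum W_i\xi_i^*\Big|\le m\beta.$$
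This proves the first two properties.

Suppose the $g_i$ are continuous in both arguments. Consider a unit clock interval on which $W$ is a translate of $U$. There $f^r/\rho$ is within $O(\beta)$ of the corresponding time translate of $\hat y^*$, and $\omega_i$ is within $O(\beta)$ of the indicator of side $i$. All but $O(r^{-1/2})$ of these intervals have diameter at most $\sqrt r$ in the original time. The part of $A_r$ outside these good intervals has measure $O(\beta)+o(1)$ as $r\to0$.

It follows that the upper limit of the absolute value in (4.1) is bounded by a quantity tending to 0 with $\beta$. Let $\beta$ tend to 0 sufficiently slowly with $r$, keeping $\beta\ge\sqrt r$. A diagonal argument gives (4.1) for a countable dense family of continuous $g_i$. Density in the space of integrable functions with values in $C(\text{ball})$ gives the general case. □

A loop with nonzero mean also requires us to travel to its mean and back. The cost of doing so is controlled by the following fact, which replaces differentiation of $\langle q,e\rangle=0$.

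**Lemma 4.2.** *Let $e:[0,1]\to\mathbb R^n$ be measurable. There is a finite measurable function $C_e$ such that every arc $q$ satisfies*
$$|\langle\dot q(t),e(t)\rangle|\le C_e(t)|q(t)|\quad\text{for almost every $t$ with }\langle q(t),e(t)\rangle=0.$$

*Proof.* By exhaustion it suffices to define $C_e$ on some subset of positive measure of any given set $K$ of positive measure. Choose $j\ge0$ maximal such that there are arcs $q_1,\dots,q_j$ that are linearly independent and orthogonal to $e$ on some $K'\subset K$ of positive measure.

Given $q$, maximality shows that $q(t)\in\operatorname{span}\{q_i(t)\}$ for almost every $t\in K'$ with $q(t)\perp e(t)$. Let $K''$ be the set of times in $K'$ where this inclusion holds. Take a nonisolated $t\in K''$ at which all the arcs are differentiable, and write $q(t)=\sum a_iq_i(t)$.

The arc $z=q-\sum a_iq_i$, with constant coefficients, vanishes at $t$. It lies in $\operatorname{span}\{q_i(s)\}$ for $s\in K''$. Taking difference quotients gives $\dot z(t)\in\operatorname{span}\{q_i(t)\}$, so $\dot z(t)\perp e(t)$. Thus
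$$\langle\dot q(t),e(t)\rangle=\sum a_i\langle\dot q_i(t),e(t)\rangle.$$
The right side is a linear function of $q(t)$ that does not otherwise depend on $q$. Let $C_e(t)$ be its norm. □

**Lemma 4.3.** *In the Lipschitz case, let $p$ satisfy (1.3). Let $\Delta=t_1-t_0\le\beta$ and $C_0>0$. Let $e$ be bounded and measurable, with $e(t)\in D(t)$ and $C_e(t)\le C_0$ on a measurable set $A_0\subset[t_0,t_1]$. Then there are bounded measurable $a_u\ge0$, vanishing off $A_0$ and indexed by finitely many $u\in\mathbb Q^n$, such that $z(t)=\int_{t_0}^t\sum a_uu$ satisfies*
$$\int_{t_0}^{t_1}\Big(\sum_ua_u\,\mathcal E(t,p(t);0,u)+|z-1_{A_0}e|\Big)dt+\beta|z(t_1)|<3C_0\beta\Delta.\tag{4.3}$$

*Proof.* Integration by parts shows that the left side is the maximum of
$$\int\sum_ua_u\big[\mathcal E(t,p(t);0,u)-\langle q,u\rangle\big]dt-\int_{A_0}\langle\dot q,e\rangle\,dt$$
over arcs $q$ with $|\dot q|\le1$ and $|q(t_1)|\le\beta$. These arcs form a convex weak\* compact set. By the minimax theorem we may exchange this maximum with the infimum over the families $(a_u)$.

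For fixed $q$ the infimum is $-\infty$ unless $p+q\in P(t)$ a.e. on $A_0$. In that case $q\perp e$ a.e. on $A_0$, and Lemma 4.2 bounds the infimum by $C_0(\beta+\Delta)\Delta\le2C_0\beta\Delta$. □

## 5. The main arguments.

The adjoint arc of Theorem 1.1 will be a limit of adjoint arcs for problems smoothed at a scale $\delta$. The usual penalty $\varepsilon\int|\dot x|$ would outweigh the gain from small loops. We therefore cap it at a level of order $\delta$.

**Lemma 5.1.** *In the Lipschitz case there is an arc $p$ satisfying (1.1)–(1.3) with the following property. Write*
$$F(t,y,\xi)=\mathcal E(t,p(t);y,\xi)-\langle\dot p(t),y\rangle,\qquad\kappa=\delta/\varepsilon.$$
*For each $\varepsilon$ in a sequence tending to 0, and each $\delta$ in a sequence tending to 0 that depends on $\varepsilon$, there are a measurable set $G$, a function $g\ge0$ and an arc $p^{\varepsilon,\delta}$ such that*
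$$\operatorname{meas}([0,1]\setminus G)\le C\varepsilon,\qquad\int_0^1g\le C\kappa,\qquad\lim_\varepsilon\lim_\delta\|p^{\varepsilon,\delta}-p\|_\infty=0,$$
*where $C$ depends only on $N$. Moreover,*
$$\begin{aligned}0\le{}&\int_A\big(F(t,y,\dot y)+\varepsilon|y|+2\kappa|\dot y|\big)dt+3N\int_{[t_0,t_1]\setminus A}|y|\,dt+\int_{t_0}^{t_1}g\,dt\\&+\|p^{\varepsilon,\delta}-p\|_\infty|y(t_1)|+|y(t_1)|^2/\delta\end{aligned}\tag{5.1}$$
*whenever $A\subset G\cap[t_0,t_1]$ is measurable and $y$ is an ordinary or relaxed arc on $[t_0,t_1]$ with $y(t_0)=0$, velocity 0 off $A$, and $\int|\dot y|<r_0/2$.*

*Proof.* Take $\varepsilon<1$ small and $\delta\le\varepsilon^2$. Define
$$\theta(v)=\min\{\varepsilon|v|,\kappa\}+\kappa|v|,\qquad l^\delta(\zeta')=\min_\zeta\Big\{l(\zeta)+\frac{|\zeta-\zeta'|^2}{2\delta}\Big\},$$
$$\Lambda(t,x,v)=\theta(v)+\min_z\Big\{L(t,z,v)+\varepsilon|z|+\frac{|z-x|^2}{2\delta}\Big\}.$$
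Then $\theta$ is $2\varepsilon$-Lipschitz, $\Lambda$ is $2N$-Lipschitz in $x$, and
$$0\le L+\varepsilon|x|+\theta-\Lambda\le2N^2\delta,\qquad 0\le l-l^\delta\le N^2\delta.\tag{5.2}$$

Let $J'$ be the Bolza functional of $(l^\delta,\Lambda)$. Ekeland's principle on the ball $\|x\|\le r_0$ gives an arc $x$ with $J'(x)\le0$ that minimizes $J'+\kappa\|\cdot-x\|$ there. Since $J(x)\ge0$, we get $\int(\varepsilon|x|+\theta(\dot x))\le3N^2\delta$. With $G=\{t\mid\varepsilon|\dot x(t)|\le\kappa\}$, it follows that
$$\int|x|+\int_G|\dot x|\le3N^2\kappa,\qquad\int|\dot x|\le3N^2\varepsilon,\qquad\operatorname{meas}([0,1]\setminus G)\le3N^2\varepsilon.\tag{5.3}$$
In particular $\|x\|\le9N^2\varepsilon<r_0/2$.

Select minimizers $z(t)$ and $\zeta=(\zeta_0,\zeta_1)$ along $x$. Define $\tilde p=p^{\varepsilon,\delta}$ by
$$\dot{\tilde p}=(x-z)/\delta,\qquad-\tilde p(1)=(x(1)-\zeta_1)/\delta.$$
Then $|\dot{\tilde p}|\le2N$ and $|\tilde p(1)|\le N$.

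Let $y$ be an arc on $[t_0,t_1]$ with $y(t_0)=0$ and $\int|\dot y|<r_0/2$, extended by constants on both sides. Compare $x$ with $x+y$, keeping $\zeta$ fixed and keeping $z$ fixed after $t_1$. Expanding the squares gives
$$\int_{t_0}^{t_1}\big[\Lambda(t,x+y,\dot x+\dot y)-\Lambda(t,x,\dot x)+\kappa|\dot y|\big]dt\ge\langle\tilde p(t_1),y(t_1)\rangle-|y(t_1)|^2/\delta.\tag{5.4}$$
Comparison with constant shifts of $x$ similarly gives $|\tilde p(0)-(x(0)-\zeta_0)/\delta|\le\kappa$. So $(\tilde p(0),-\tilde p(1))$ is within $\kappa$ of $\partial l(\zeta)$.

In (5.4) take $\dot y=v-\dot x$ with $v$ rational, and shrink the interval to a Lebesgue point. We find that, for almost every $t$, the pair $(z(t),\dot x(t))$ minimizes
$$(z,v)\mapsto L(t,z,v)+\varepsilon|z|+\frac{|z-x(t)|^2}{2\delta}+\theta(v)+\kappa|v-\dot x(t)|-\langle\tilde p(t),v\rangle.\tag{5.5}$$
By the sum rule, $(\dot{\tilde p}(t),\tilde p(t))$ is within $4\varepsilon$ of $\partial L(t,z(t),\dot x(t))$.

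Extract uniform limits of $p^{\varepsilon,\delta}$, first in $\delta$ and then in $\varepsilon$, and call the final limit $p$. Along a diagonal sequence we have $\tilde p\to p$ uniformly, $\dot{\tilde p}\to\dot p$ weakly, $\zeta\to0$, and $(z,\dot x)\to0$ a.e. Condition (1.1) follows from the closedness of $\partial l$, and (1.3) follows from (5.5). For almost every $t$, each cluster point $w$ of $\dot{\tilde p}(t)$ has $(w,p(t))\in\partial L(t,0,0)$. Mazur's lemma gives (1.2). In particular $|\dot p|\le N$.

It remains to derive (5.1) from (5.4). Off $A$ the integrand in (5.4) is at most $2N|y|$. On $A$, by (5.2), it is at most $L(t,y,\dot y)+\varepsilon|y|+2\kappa|\dot y|+g$, where
$$g=2N(|x|+|\dot x|)1_G+\kappa+2N^2\delta.$$
The bound on $\int g$ comes from (5.3). Replace $\tilde p$ by $p$ on the right of (5.4), at the cost of the error shown in (5.1), and use $\langle p(t_1),y(t_1)\rangle=\int(\langle p,\dot y\rangle+\langle\dot p,y\rangle)$. □

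*Proof of Theorem 1.1.* By Proposition 2.1 we may work in the Lipschitz case. Take $p$ from Lemma 5.1, and suppose (1.7) does not hold almost everywhere. Let $c$, $K$, $\gamma$ and the test family, with data $e,\lambda_i,\xi_i$, be as in Proposition 2.3.

Let $C_1$ be the sum of $\sup|e|$ and the bound on $f^r$ in Lemma 4.1 for $\rho=1$. Shrink $K$ so that $C_e\le C_0$ on $K$. Shrink it again so that Proposition 2.2, applied to $\mathcal E(t,p(t);\cdot,\cdot)$ at each $\xi_i(t)$ with $\alpha=\gamma/(2C_1)$, holds with one constant $M$ for all $t\in K$. Below, $C$ denotes constants depending only on the data fixed so far.

Let $\beta>0$ be small, and make the following choices in order.

1. Choose an interval $I$ with $\operatorname{meas}(I\setminus K)\le\beta|I|$.
2. Choose $\varepsilon\le\beta|I|$ with $\lim_\delta\|p^{\varepsilon,\delta}-p\|_\infty<\beta$.
3. Put $R=1/(\varepsilon\beta|I|)$ and $r=R\delta$. Then $\kappa=\beta r|I|$.
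4. Divide $I$ into equal intervals of length $\Delta\le\beta/R$.

From now on only $\delta$, and with it $r$, tends to 0. Along a subsequence, $1_G$ converges weak\* to a function $\chi$ with $\int(1-\chi)\le C\varepsilon$. Put
$$A_0=I\cap K\cap\{\chi\ge\tfrac12\},\qquad A_r=A_0\cap G.$$
Then $\operatorname{meas}(I\setminus A_r)\le C\beta|I|$.

Fix one of the intervals $[t_0,t_1]$, and let $A=A_r\cap[t_0,t_1]$. Apply Lemma 4.3 on $A_0\cap[t_0,t_1]$, and replace each $a_u$ by $a_u^r=a_u1_G/\chi$. These functions are uniformly bounded and converge weak\* to $a_u$. So, for small $r$, (4.3) also holds for $a_u^r$ and the corresponding arc $z^r$.

Apply Lemma 4.1 on $A$ to $\hat y_t=y_t-e(t)$ with $\rho=1$, and put $Y=e+f^r$. For small $r$, Proposition 2.2 provides measurable velocities $\xi_i'$ on $A$ with
$$|\xi_i'-\xi_i|\le Cr,\qquad F(t,rY,\xi_i')\le r\,c(t,Y,\xi_i)+\gamma r/2.\tag{5.6}$$

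Let $y$ be the relaxed arc starting at 0 that gives weight $\omega_i^r$ to $\xi_i'$, weight $ra_u^r$ to $u$, and the remaining weight to 0. This is possible because $r\sum a_u^r\le\sqrt r$ eventually. For small $r$ the relaxed speed is at most $C$, so (5.1) applies when $\beta$ is small. We have $|y-r(f^r+z^r)|\le Cr\Delta$. Together with (4.3) and $f^r(t_1)=0$, this gives
$$|y(t_1)|\le Cr\Delta,\qquad\int_{t_0}^{t_1}|y|\le Cr\Delta,\qquad\int_A|y-rY|\le C\beta r\Delta,$$
$$\int_{[t_0,t_1]\setminus A}|y|\le Cr\operatorname{meas}([t_0,t_1]\setminus A)+C\beta r\Delta.$$

We estimate the relaxed integral of $F$, which is $2N$-Lipschitz in $y$. By (5.6) and (4.1), the velocities $\xi_i'$ contribute at most
$$-\tfrac12\gamma r\operatorname{meas}A+C\beta r\Delta+o(r).$$
The other velocities contribute at most
$$r\int\sum_ua_u^r\,\mathcal E(t,p(t);0,u)\,dt+2N\int_A\Big(1-\sum_i\omega_i^r\Big)|y|\,dt\le C\beta r\Delta+o(r).$$
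Here we used (4.3), the bound $\|y\|_\infty=O(r)$, and (4.1) with $g_i=1$.

The last two terms of (5.1) are at most $C\beta r\Delta$ and $CR\,r\Delta^2\le C\beta r\Delta$. Summed over all the intervals, the terms involving $g$ and $\kappa$ are at most $C\kappa=C\beta r|I|$. Add the inequalities (5.1), divide by $r|I|$, and let $\delta\to0$. The result is
$$0\le-\tfrac12\gamma(1-C\beta)+C\beta,$$
which is false for small $\beta$. □

We turn to the two halves of Theorem 1.3.

**Lemma 5.2.** *Under* (A1) *and* (A2), *if $\bar x$ is stationary, then the arcs $p$ in the first assertion of Theorem 1.3 exist.*

*Proof.* Fix $\zeta$ and a test family with data $e,\lambda_i,\xi_i$. Consider the convex cone of all collections consisting of:

- a point $Y_0\in\mathbb R^n$ and a number $\rho_0\ge0$;
- bounded measurable functions $a_u(t)\ge0$ and bounded Carathéodory functions $b_{iu}(t,y)\ge0$, indexed by $u\in\mathbb Q^n$, all but finitely many being zero.

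We require that $\sum_ub_{iu}(t,y)=\rho(t)$ be independent of $i$ and $y$ and bounded away from 0. In averages along $y_t$, the index $i$ denotes the current side. Define
$$Y(t)=Y_0+\int_0^t\sum_u\big(a_u+\operatorname{avg}b_{iu}(\tau,y_\tau)\big)u\,d\tau.$$
We claim that
$$\begin{aligned}0\le{}&\rho_0\,dl(\zeta)+N\big|(Y(0),Y(1))-\rho_0\zeta\big|+\int k\,|Y-\rho e|\,dt\\&+\int\sum_u\Big(a_uL(t,0,u)+\operatorname{avg}\big[b_{iu}(t,y_t)L^+(t,\xi_i;y_t,u)\big]\Big)dt.\end{aligned}\tag{5.7}$$

Apply Lemma 4.1 on $A_r=[0,1]$, in $\mathbb R^{n+1}$, to the vectors $(\xi_i,L(t,0,\xi_i))$. Neutrality makes this legitimate. Let $f^r$ denote the first $n$ components of the resulting function. The last component gives
$$\int\sum_i\omega_i^rL(t,0,\xi_i)\,dt=0.\tag{5.8}$$
Put $y^r=e+f^r/\rho$. Let $x^r$ be the relaxed arc starting at $rY_0$ with weight $\omega_i^rb_{iu}(t,y^r)/\rho$ on $\xi_i+r\rho u$, weight $ra_u$ on $u$, and the remaining weight on 0. By (4.1), $x^r/r-f^r\to Y$ uniformly. In particular $\|x^r\|_\infty=O(r)$, so $\liminf J(x^r)/r\ge0$.

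The upper limit of the endpoint cost divided by $r$ is bounded by the first two terms of (5.7). In the integral cost, replace the position $x^r$ by $r\rho y^r$. The error is bounded in the same sense by the third term. Next,
$$L(t,r\rho y,\xi_i+r\rho u)\le L(t,0,\xi_i)+r\rho\big[L^+(t,\xi_i;y,u)+o(1)\big].$$
By (A2), the remainder is uniform for bounded $y$ and is integrably dominated. Now (5.8) and (4.1) yield the terms containing $L^+$. The velocities $u$ yield the terms $a_uL(t,0,u)$. The remaining weight tends to 0 in measure and contributes $o(r)$. This proves (5.7).

Write the two norm terms in (5.7) as maxima over $\pi=(\pi_0,\pi_1)$ with $|\pi|\le N$ and over measurable $w$ with $|w|\le k$. By the minimax theorem, one pair $(\pi,w)$ makes the resulting linear expression nonnegative on the whole cone. Define $p$ by $p(1)=-\pi_1$ and $\dot p=w$. After integration by parts the expression is
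$$\begin{aligned}&\rho_0\big[dl(\zeta)-\langle\pi,\zeta\rangle\big]+\langle\pi_0-p(0),Y_0\rangle+\int\sum_ua_u\big[L(t,0,u)-\langle p,u\rangle\big]dt\\&\quad+\int\Big(\operatorname{avg}\sum_ub_{iu}(t,y_t)\big[L^+(t,\xi_i;y_t,u)-\langle p,u\rangle\big]-\rho\langle\dot p,e\rangle\Big)dt.\end{aligned}$$

The four groups of variables can be scaled independently, so each term is nonnegative. The first three terms give $\pi_0=p(0)$, the first inequality in (1.8), and (1.3).

In the fourth, take $b_{iu}$ proportional to $\exp\{-j[L^+-\langle p,u\rangle]\}$ on a finite set of vectors $u$, normalized to have sum $\rho$. Let $j\to\infty$, and then let the finite set increase to $\mathbb Q^n$. By (2.2),
$$\int\rho\,\big[\operatorname{avg}d(t,p(t);y_t,\dot y_t)-\langle\dot p,e\rangle\big]dt\ge0.$$
Since $\rho$ is arbitrary, the second inequality in (1.8) follows. □

**Lemma 5.3.** *Under* (A1)–(A3), *if the arcs $p$ in the first assertion of Theorem 1.3 exist, then $\bar x$ is stationary.*

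*Proof.* Suppose that $r_\nu=\|x^\nu\|_\infty\searrow0$ and $J(x^\nu)\le-\gamma r_\nu$ with $\gamma>0$. Put $Y^\nu=x^\nu/r_\nu$. By (A1) and (A2), $\int L(t,0,\dot x^\nu)\le O(r_\nu)$, so the $\dot x^\nu$ are uniformly integrable. Passing to a subsequence, we may assume that $(Y^\nu(0),Y^\nu(1))\to\zeta$ and that $(Y^\nu,\dot x^\nu)$ generates a Young measure $\mu_t$ [19].

For $\psi\in C^1(\mathbb R^n)$ and $\eta\in C_c^1(0,1)$,
$$\int\eta\,\langle\nabla\psi(Y^\nu),\dot x^\nu\rangle\,dt=-r_\nu\int\dot\eta\,\psi(Y^\nu)\,dt\to0.$$
Hence $\mu_t$ is closed for almost every $t$.

Let $p^0$ be an arc furnished by the zero test family. Integration by parts gives $\int\mathcal E(t,p^0;0,\dot x^\nu)\to0$. So the velocities of $\mu_t$ lie in the compact set $V(t,p^0(t))$. By the remarks opening Section 3, they lie in $Z(t)$. Put
$$P_0(t)=\Big\{q\in P(t)\ \Big|\ |q|\le N+\int k\Big\},\qquad\Gamma_t(q)=\int d(t,q;Y,\xi)\,d\mu_t.$$
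On $P_0(t)$ the function $\Gamma_t$ is concave and continuous, with $|\Gamma_t|\le k(t)$.

*Approximation by polygons.* Fix $\alpha>0$. Choose a translate of the dyadic grid in the variable $Y$ whose cube faces are $\mu_t$-null for almost every $t$. We claim that for almost every $t$ one can assign to each $Y$ in the unit ball a neutral polygon $y^Y$, with mean $e^Y$, such that the assignment is constant on the cubes of some generation and
$$\int\operatorname{dist}(Y-e^Y,D(t))\,d\mu_t\le\alpha,\qquad\Big|\int(Y-e^Y)\,d\mu_t\Big|\le\alpha,\tag{5.9}$$
$$\int\operatorname{avg}d(t,q;y^Y,\dot y^Y)\,d\mu_t\le\Gamma_t(q)+\alpha\quad\text{for all }q\in P_0(t).\tag{5.10}$$

Let $E=\operatorname{span}Z(t)\subset D(t)$. Partition the unit ball according to the $E^\perp$-component of $Y$ into finitely many Borel sets on which that component varies very little. The normalized restrictions of $\mu_t$ to those sets of positive measure are closed. Indeed, the velocities lie in $E$, so a test function can be multiplied by any smooth function of that component, and hence by any bounded Borel function of it. Replacing the component by a constant turns each restriction into a closed measure $\mu'$ on a single translate of $E$.

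Proposition 3.1 gives polygons in that translate whose means tend to $\int Y\,d\mu'$. They can be chosen so that their averages $\Gamma^j(q)$ of $d$ tend to $\Gamma'(q)=\int d\,d\mu'$ on a countable dense subset of $\operatorname{ri}P_0(t)$. By concavity the convergence is uniform on compact subsets of $\operatorname{ri}P_0(t)$ [17, Thm. 10.8]. For $q_0\in\operatorname{ri}P_0(t)$ and $0<s<1$, concavity also gives
$$(1-s)\Gamma^j(q)\le\Gamma^j\big((1-s)q+sq_0\big)-s\,\Gamma^j(q_0).$$
Since $\Gamma'$ is continuous, it follows that $\limsup_j\max_{P_0(t)}(\Gamma^j-\Gamma')\le0$.

We thus obtain a Borel assignment with finitely many values that satisfies (5.9) and (5.10) with $\alpha/2$. Approximating it in $\mu_t$-measure by an assignment constant on cubes proves the claim.

*Choice of adjoint arcs.* Conditions (5.9) and (5.10) are measurable in $t$ and the parameters of the polygons, since (5.10) need only be checked on a countable dense family of measurable selections of $P_0$. Hence there is a set $K$ with $\int_{[0,1]\setminus K}k\le\alpha$ on which the assignment can be chosen measurably, with a fixed generation of cubes and a fixed number of sides. We may also arrange that the polygons, their velocities $\xi$, the values $L(t,0,\xi)$, and the numbers $T$ and $1/T$ are bounded on $K$.

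For each $\nu$, use at time $t\in K$ the polygon assigned to $Y^\nu(t)$, and call its mean $e^\nu(t)$. Use the zero loop off $K$. After rescaling to $T=1$ this is a test family. Let $p^\nu$ be an arc furnished for this family and $\zeta$. A subsequence converges uniformly to an arc $p$ with $|\dot p|\le k$ and $p(t)\in P_0(t)$ a.e.

Let $\Pi(t)$ be the orthogonal projection on $D(t)$. We have $p^\nu(t)-p(t)\perp D(t)$ a.e. Lemma 4.2, applied to the columns of $\Pi$, therefore gives
$$\Pi\dot p^\nu\to\Pi\dot p\quad\text{a.e. and in }L^1.\tag{5.11}$$

*Passage to the limit.* The first inequality in (1.8) and integration by parts give
$$\frac{J(x^\nu)}{r_\nu}\ge\int r_\nu^{-1}\mathcal E(t,p^\nu;r_\nu Y^\nu,\dot x^\nu)\,dt-\int\langle\dot p^\nu,Y^\nu\rangle\,dt+o(1).\tag{5.12}$$
The first integrand is at least $-k$. By (A3), its lower epi-limit as a function of $(Y,\xi)$ is at least $d(t,p(t);Y,\xi)$ for $\xi\in Z(t)$. Apply the lower semicontinuity theorem for Young measures [19], treating $1/\nu$ as an additional variable. It shows that the lower limit of the first integral is at least $\int\Gamma_t(p(t))\,dt$.

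In the second integral, the complement of $K$ contributes at most $\alpha$. On $K$ write
$$\langle\dot p^\nu,Y^\nu\rangle=\langle\dot p^\nu,e^\nu\rangle+\langle\Pi\dot p^\nu,Y^\nu-e^\nu\rangle+\langle\dot p^\nu-\Pi\dot p^\nu,Y^\nu-e^\nu\rangle.$$
By (1.8), the continuity of $d$ in $q$, and (5.10), the integral of the first term has upper limit at most $\int_K\Gamma_t(p(t))\,dt+\alpha$. By (5.11) and (5.9), the integral of each of the other two has upper limit at most $\alpha\int k$.

Thus (5.12) yields $-\gamma\ge-3\alpha-2\alpha\int k$. This is false for small $\alpha$. □

*Proof of Theorem 1.3.* Lemmas 5.2 and 5.3 prove the first assertion. If $P(t)$ has at most one element, all the arcs $p$ coincide and $D(t)=\mathbb R^n$. Proposition 2.3 then extends the inequality from test families to all neutral loops at almost every $t$. Conversely, an arc satisfying all the inequalities has $|p(1)|\le N$, and constant loops give $|\dot p|\le k$. It therefore serves for every test. □

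We close with the example announced in Section 1. Write $x=(x',x_3)\in\mathbb R^2\times\mathbb R$, and let $\pi$ be as in (1.5). Take the endpoint cost $2|x_3(0)|$ and
$$L(x,v)=|\pi(v')|\,(|x'|-x_3)^+-x'\wedge\pi(v')+2|v_3|+(|v|^2-1)^+.$$
Assumptions (A1)–(A3) hold at $\bar x=0$, the last by Proposition 2.4(a). Since $L\ge2|v_3|-|x_3|$ and $\|x_3\|_\infty\le|x_3(0)|+\int|\dot x_3|$, this arc is a global minimizer, and it is calm. Here $P(t)=\{0\}\times[-2,2]$ and $D(t)=\mathbb R^2\times\{0\}$.

The Lipschitz constant of $L$ in $x$ tends to 0 with $v$. So (1.2) forces $\dot p=0$, and so does (1.8) if it is imposed for all constant loops. On the other hand, $y(s)=(\cos s,\sin s,1)$ is a neutral loop along which $\sigma=d=-1$. Its inequality would require $\dot p_3\le-1$. Thus (1.7) cannot be extended to all neutral loops, and in general no single arc serves for all the tests in Theorem 1.3.
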